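\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Short Proofs of Threshold Optimality in Infinite Horizon Impulsive Control with Application to Internet Congestion Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sending rate grows according to $\dot x=ax^\gamma$, where $a>0$ and $0\le\gamma\le1$, and each congestion notification multiplies it by $b\in(0,1)$. The reward is the $\alpha$-fairness function minus a linear price. Avrachenkov, Habachi, Piunovskiy and Zhang proved that a threshold policy is optimal under the time average criterion and, for $\gamma=0$ and $1<\alpha<2$, under the discounted criterion. We give short self-contained proofs of both theorems, including their explicit formulas. The average problem reduces to maximizing one elementary function. The discounted problem is solved by comparison with a single level of the reward rate. That argument covers all $\gamma\in[0,1]$ and every continuous reward rate that first strictly increases and then strictly decreases.
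\end{abstract}

\noindent\textbf{Key-words:} Impulsive control; Threshold policy; Average and discounted criteria; Unimodal reward; Alpha-fairness; Congestion control.

\section{Introduction}

Under the common versions of the Transmission Control Protocol (TCP), a source raises its sending rate until it is notified of congestion, and then cuts the rate by a fixed factor. An Active Queue Management (AQM) scheme chooses the moments of the notifications. If performance is measured by the $\alpha$-fairness function \cite{MW} minus a price for the use of the links, this choice is an impulsive control problem on an infinite horizon.

The problem was posed and solved by Avrachenkov, Habachi, Piunovskiy and Zhang \cite{AHPZ}. Their main result is that a notification should be sent whenever the rate reaches an explicitly described threshold. This is Theorem~3 of \cite{AHPZ} for the average criterion and Theorem~4 for the discounted one. Both are obtained by checking a Bellman equation for explicit functions. In the average case, the check is an induction over infinitely many intervals, with derivative estimates that depend on the sign of a parameter. In the discounted case, it rests on the monotone branches and inflection points of the solutions of a differential equation, an asymptotic expansion, and another induction. The journal version is \cite{AHPZ15}; our numbering and comparisons refer only to the text of \cite{AHPZ}. The later work \cite{APZ} on capacity constraints quotes the average theorem, and we know of no other proof of either theorem.

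We prove both theorems from two observations. (a) In the average case, the function used in \cite{AHPZ} below the threshold already satisfies the Bellman inequalities on the whole half-line. Its impulse inequality says only that no cycle is better than the best cycle. Nothing has to be pasted together, and the induction disappears. (b) In the discounted case, let $p$ be the point below the threshold at which the reward rate has the same value $\ell$ as at the threshold. To the left of $p$, the reward rate and the normalized value function both increase. Between $p$ and the threshold, both are at least $\ell$. Each Bellman inequality follows from this in a few lines, and uniqueness of the threshold follows from optimality.

These proofs also need fewer assumptions. In the average case, the competing trajectories need not stay in compact sets. In the discounted case, \cite{AHPZ} assumes additive increase and $1<\alpha<2$, whereas we allow every growth exponent in $[0,1]$ and every reward rate that is unimodal in the sense of Condition~\ref{uni} below.

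Several ingredients are known. Verification by inequalities and smooth pasting are classical, see \cite{BL,DY}. Maximizing the mean reward of one cycle, and building a potential from the maximum, is the method of Helmes, Stockbridge and Zhu for diffusions, see \cite{HSZ} and the references therein; observation (a) applies it to the present model. The use of unimodality in place of convexity is familiar from $(s,S)$ inventory theory \cite{V,Z}, and it also occurs in \cite{HSZ}. The form of the discounted value function, and the idea of truncating near zero, come from \cite{AHPZ}. No result of these works is assumed below.

Section~\ref{prelim} describes the model and proves the verification theorem that we need. Section~\ref{appl} solves the average and the discounted problems, and Section~\ref{concl} concludes.

\section{Preliminary result}\label{prelim}

The general verification theorems \cite[Theorems~1 and~2]{AHPZ} follow from the chain rule and a transversality assumption. In this section we repeat that calculation for the present model, in a form that needs no such assumption.

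\subsection{Description of the controlled process}

Throughout, $X=(0,\infty)$, $a>0$, $\gamma\in[0,1]$ and $b\in(0,1)$. Between impulses the state obeys
\[
\dot x=f(x):=ax^\gamma ,
\]
and an impulse replaces $x$ by $bx$.

\begin{definition}
A policy $\pi$ is a sequence of impulse times $0\le T_1\le T_2\le\dots\le\infty$ with $T_i\to\infty$. Equal times represent simultaneous impulses. For $z\in X$, the threshold policy $\pi_z$ waits while $x<z$, and applies $k$ impulses at once when $x\in[z/b^{k-1},z/b^k)$, $k=1,2,\dots$.
\end{definition}

We write $x(t)$ for the right-continuous trajectory with $x(0^-)=x_0\in X$. On each bounded time interval it stays in a compact subset of $X$. Under $\pi_z$ it stays in $[\min\{x_0,bz\},z)$, and after a finite time it repeats the cycle from $bz$ to $z$.

\subsection{Optimal impulsive control problem and Bellman inequalities}

Impulses are free, and the reward rate $c$ satisfies the following condition.

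\begin{condition}\label{uni}
The function $c:X\to\mathbb R$ is continuous, and for some $m\in X$ it is strictly increasing on $(0,m]$ and strictly decreasing on $[m,\infty)$.
\end{condition}

The average reward, and the discounted reward for $\rho>0$, are
\[
J(x_0,\pi)=\liminf_{T\to\infty}\frac1T\int_0^Tc(x(t))\,dt,\qquad
J_\rho(x_0,\pi)=\liminf_{T\to\infty}\int_0^Te^{-\rho t}c(x(t))\,dt .
\]
A policy is optimal if it maximizes the reward in question for every $x_0\in X$.

\begin{theorem}\label{ver}
Assume Condition~\ref{uni}, and let $\rho\ge0$ and $g\in\mathbb R$. Suppose that $W\in C^1(X)$ is nondecreasing on some interval $(0,\delta]$ and that, for all $x\in X$,
\begin{align}
c(x)+f(x)W'(x)&\le g+\rho W(x),\label{flow}\\
W(bx)&\le W(x).\label{jump}
\end{align}
\par\noindent(a) If $\rho=0$, then $J(x_0,\pi)\le g$ for all $x_0$ and $\pi$.
\par\noindent(b) If $\rho>0$ and $g=0$, then $J_\rho(x_0,\pi)\le W(x_0)$ for all $x_0$ and $\pi$. Equality holds for $\pi_z$ if \eqref{flow} is an equality on $(0,z)$ and \eqref{jump} is an equality on $[z,\infty)$.
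\end{theorem}

\begin{proof}
Let $\xi_i$ be the state to which the $i$th impulse is applied. For a continuous, piecewise $C^1$ function $V$, differentiating $e^{-\rho t}V(x(t))$ between impulses gives
\begin{multline}\label{chain}
\int_0^Te^{-\rho t}\bigl(c(x(t))-g\bigr)dt=V(x_0)-e^{-\rho T}V(x(T))\\
+\int_0^Te^{-\rho t}(c+fV'-g-\rho V)(x(t))\,dt+\sum_{T_i\le T}e^{-\rho T_i}\bigl(V(b\xi_i)-V(\xi_i)\bigr).
\end{multline}
Take $V(x)=W(\max\{x,\varepsilon\})$ with $\varepsilon=\min\{x_0,m,b\delta\}$. This function satisfies \eqref{flow} for $x\ne\varepsilon$, because for $x<\varepsilon$
\[
c(x)\le c(\varepsilon)+f(\varepsilon)W'(\varepsilon)\le g+\rho W(\varepsilon).
\]
It satisfies \eqref{jump} for $x\le\delta$ by monotonicity, and for $x>\delta$ because it agrees with $W$ at $x$ and $bx$. Iterating \eqref{jump} gives $V\ge W(\varepsilon)$ on $X$. So the left side of \eqref{chain} is at most $W(x_0)-e^{-\rho T}W(\varepsilon)$, which proves both upper bounds.

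For the last assertion, take $V=W$ and $\pi=\pi_z$. The second line of \eqref{chain} vanishes, and $W(x(T))$ is bounded.
\end{proof}

\section{Applications to the Internet congestion control}\label{appl}

In \cite{AHPZ}, the network problem is decoupled into problems for single connections. For one connection, $x$ is the sending rate, an impulse is a congestion notification, and
\begin{equation}\label{fair}
c(x)=\frac{x^{1-\alpha}}{1-\alpha}-\lambda x,\qquad \alpha>0,\quad\alpha\ne1,\quad\lambda>0,
\end{equation}
where $\lambda$ is the total price of the links on its path. Since $c'(x)=x^{-\alpha}-\lambda$, Condition~\ref{uni} holds with $m=\lambda^{-1/\alpha}$.

\subsection{Solving the average problem}

Put $\mu(s)=\int_b^1u^{s-1}du$. Thus $\mu(s)=(1-b^s)/s$ for $s\ne0$, and $\mu(0)=-\ln b$. The next statement is \cite[Theorem~3]{AHPZ}, without the assumption $2-\alpha-\gamma\ne0$ and without the restriction to trajectories that eventually stay in a compact set.

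\begin{theorem}\label{avg}
Let $c$ be given by \eqref{fair}, and put
\[
\bar x=\left\{\frac{\mu(2-\alpha-\gamma)}{\lambda\,\mu(2-\gamma)}\right\}^{1/\alpha},\qquad
g=\bar x\lambda\,\frac{\alpha}{1-\alpha}\,\frac{\mu(2-\gamma)}{\mu(1-\gamma)} .
\]
Then $\sup_\pi J(x_0,\pi)=J(x_0,\pi_{\bar x})=g$ for every $x_0\in X$.
\end{theorem}

\begin{proof}
The cycle from $bx$ to $x$ lasts $\tau(x)=\int_{bx}^xdu/f(u)$. Hence $J(x_0,\pi_x)$ equals
\[
G(x):=\frac1{\tau(x)}\int_{bx}^x\frac{c(u)}{f(u)}\,du
=\frac{1}{\mu(1-\gamma)}\left(\mu(2-\alpha-\gamma)\frac{x^{1-\alpha}}{1-\alpha}-\lambda\mu(2-\gamma)x\right).
\]
The derivative $G'(x)$ is a positive multiple of $x^{-\alpha}-\bar x^{-\alpha}$, so $\max G=G(\bar x)=g$. Put
\[
h(x)=\int_1^x\frac{g-c(u)}{f(u)}\,du .
\]
Then $c+fh'=g$ and $h(x)-h(bx)=\tau(x)(g-G(x))\ge0$ on all of $X$. Also, $h$ is nondecreasing on $(0,bm]$, because there $c(x)\le G(x/b)\le g$. Theorem~\ref{ver}(a) with $W=h$ gives $J(x_0,\pi)\le g$ for every $\pi$.
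\end{proof}

\subsection{Solving the discounted problem}

Now let $\rho>0$, let $c$ be any function satisfying Condition~\ref{uni}, and put $\beta=b^{1-\gamma}\in(0,1]$. The Bellman equation is
\begin{equation}\label{bell}
\max\Bigl\{c(x)-\rho W(x)+f(x)W'(x),\ \sup_{i\ge1}\,[W(b^ix)-W(x)]\Bigr\}=0 .
\end{equation}
Where its first term vanishes, the function $q=\rho W$ solves the linear equation
\begin{equation}\label{ode}
fq'=\rho(q-c).
\end{equation}
Let $E(y,x)=\exp\bigl(-\rho\int_y^xdu/f(u)\bigr)$. Integrating the derivative of $E(y,\cdot)\,q$ shows that every solution of \eqref{ode} on $X$ satisfies
\begin{equation}\label{mean}
q(y)=E(y,x)\,q(x)+\int_y^xc(u)\,\frac{\rho E(y,u)}{f(u)}\,du,\qquad y<x .
\end{equation}
The weights on the right are positive and have total mass one. Thus \emph{$q(y)$ is a weighted mean of $q(x)$ and of the values of $c$ on $[y,x]$.} In particular,
\begin{equation}\label{match}
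q(bx)=q(x)\iff q(x)=G_\rho(x):=\frac1{1-E(bx,x)}\int_{bx}^xc(u)\,\frac{\rho E(bx,u)}{f(u)}\,du ,
\end{equation}
and $G_\rho(x)$ is a weighted mean of $c$ over $[bx,x]$.

\begin{theorem}\label{disc}
Assume Condition~\ref{uni}, and let $\rho>0$.
\par\noindent(a) The equation
\[
\Phi(x):=c(x)-\beta c(bx)-(1-\beta)G_\rho(x)=0
\]
has exactly one positive solution $\bar x$, and $m<\bar x<m/b$.
\par\noindent(b) Let $q$ be the solution of \eqref{ode} on $X$ with $q(\bar x)=G_\rho(\bar x)$. Put $W=q/\rho$ on $(0,\bar x)$ and, recursively, $W(x)=W(bx)$ for $x\ge\bar x$. Then $W\in C^1(X)$, and $W$ satisfies \eqref{bell} on $X$.
\par\noindent(c) For every $x_0\in X$, we have $\sup_\pi J_\rho(x_0,\pi)=J_\rho(x_0,\pi_{\bar x})=W(x_0)$.
\par\noindent(d) Let $\gamma=0$ and let $c$ be given by \eqref{fair}. Write $r=\rho/a$ and $I(y,x)=\int_y^xe^{-ru}u^{-\alpha}du$. Then $\bar x$ is the only positive zero of
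\[
H(x)=\bigl(e^{r(1-b)x}-1\bigr)\frac{(1-b)\lambda}{r}-(1-b)e^{rx}I(bx,x)-\bigl(e^{r(1-b)x}-b\bigr)\bigl[c(bx)-c(x)\bigr],
\]
and $q(x)=c(x)-\lambda/r+e^{rx}\bigl(K-I(1,x)\bigr)$, where
\[
K=I(1,\bar x)+\frac{c(b\bar x)-c(\bar x)+e^{rb\bar x}I(b\bar x,\bar x)}{e^{r\bar x}-e^{rb\bar x}} .
\]
\end{theorem}

Before the proof, let us match this statement with \cite[Theorem~4]{AHPZ}, which concerns the case (d) with $1<\alpha<2$. The function $H$ is the same as there. The function $\tilde W$ and the constant $w_1$ of that theorem are $q/\rho$ and $q(1)/\rho$. Its part (b) asks for regularity of $W$, for \eqref{bell}, and for the actions of $\pi_{\bar x}$ to attain the maximum in \eqref{bell} and to leave the state below $\bar x$. The first two properties are our part (b), and the others hold by the definitions of $W$ and $\pi_{\bar x}$.

\begin{proof}
\emph{Step 1: existence of a root.} On $[bx,x]$, the function $c$ has a strict maximum at $x$ if $x\le m$, and a strict minimum at $x$ if $x\ge m/b$. So the continuous function $\Phi$ is positive on $(0,m]$ and negative on $[m/b,\infty)$. It therefore has a zero, and all its zeros lie in $(m,m/b)$. Let $\bar x$ be \emph{any} zero, define $q$ and $W$ as in (b), and put $\ell=c(\bar x)$. By \eqref{match}, $q(b\bar x)=q(\bar x)=G_\rho(\bar x)$.

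\smallskip
\emph{Step 2: comparison with the level $\ell$.} The equation $\Phi(\bar x)=0$ reads
\[
G_\rho(\bar x)-\ell=\beta\bigl(G_\rho(\bar x)-c(b\bar x)\bigr).
\]
By unimodality, the mean $G_\rho(\bar x)$ exceeds the smaller of the end values $c(b\bar x)$ and $\ell$. Hence both sides are positive, and $\beta\le1$ gives $c(b\bar x)\le\ell<q(\bar x)$. So there is a point $p\in[b\bar x,m)$ with $c(p)=\ell$. We apply the mean property \eqref{mean}, first with $x=\bar x$ and then with $x=p$, and obtain:
\begin{itemize}
\item[(A)] On $[p,\bar x]$ we have $c\ge\ell$, and hence $q>\ell$.
\item[(B)] On $(0,p]$ the function $c$ is strictly increasing and $q(p)>c(p)$, and hence $q>c$. By \eqref{ode}, $q$ is strictly increasing there too.
\end{itemize}

\emph{Step 3: the pieces of $W$.} For $k\ge0$ put
\[
W_k(x)=q(b^kx)/\rho,\qquad F_k=\beta^kc+(1-\beta^k)q .
\]
Thus $W=W_0$ on $(0,\bar x)$, and $W=W_k$ on $[\bar x/b^{k-1},\bar x/b^k)$ for $k\ge1$. Since $b^kf(x)=\beta^kf(b^kx)$, equation \eqref{ode} gives
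\begin{equation}\label{key}
\rho W_k(x)-f(x)W_k'(x)=F_k(b^kx).
\end{equation}
We have $W_0(\bar x)=W_1(\bar x)$, and $\Phi(\bar x)=0$ says that $F_1(b\bar x)=\ell=F_0(\bar x)$. By \eqref{key}, $W_0'(\bar x)=W_1'(\bar x)$. After rescaling, $W_k$ and $W_{k+1}$ agree to first order at $\bar x/b^k$, so $W\in C^1(X)$.

\smallskip
\emph{Step 4: the two inequalities.} Inequality \eqref{flow}, with $g=0$, is an equality for $x<\bar x$. For $x\ge\bar x$ we have $c(x)\le\ell$. By \eqref{key}, it is then enough to show that $F_k(y)\ge\ell$ for $k\ge1$ and $y\in[b\bar x,\bar x)$. If $y\ge p$, this follows from (A). If $y<p$, then (B) gives
\[
F_k(y)\ge F_1(y)\ge F_1(b\bar x)=\ell .
\]

Inequality \eqref{jump} is an equality for $x\ge\bar x$. We show that it is strict for $x<\bar x$, that is, $D:=W_0-W_1>0$ there. On $(0,p]$ this follows from (B). For $p\le x<\bar x$, identity \eqref{key}, (A) and (B) give
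\[
\rho D(x)-f(x)D'(x)=c(x)-F_1(bx)>\ell-F_1(b\bar x)=0 .
\]
So $E(p,x)D(x)$ is strictly decreasing on $[p,\bar x]$. It vanishes at $\bar x$, and hence $D>0$ on $[p,\bar x)$.

\smallskip
\emph{Step 5: optimality and uniqueness.} Iterating \eqref{jump} gives $W(b^ix)\le W(x)$ for all $i\ge1$, and at each point one of \eqref{flow}, \eqref{jump} is an equality. This proves \eqref{bell}. Since $W$ increases on $(0,p]$, Theorem~\ref{ver}(b) gives (c). In particular, $W$ is the value function, so it does not depend on the zero chosen in Step~1. By Step~4,
\[
\bar x=\min\{x\in X:\ W(bx)=W(x)\}.
\]
The zero is therefore unique, and (a)--(c) are proved.

\smallskip
\emph{Step 6: the formulas in (d).} Here $\beta=b$, $E(y,x)=e^{-r(x-y)}$ and $c'(u)=u^{-\alpha}-\lambda$. With $\eta=e^{r(1-b)x}>1$, integration by parts gives
\[
(\eta-1)G_\rho(x)=re^{rx}\int_{bx}^xe^{-ru}c(u)\,du
=\eta\,c(bx)-c(x)+e^{rx}I(bx,x)-\frac{\lambda(\eta-1)}r .
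\]
Substituting this into $\Phi$ yields $(\eta-1)\Phi(x)=H(x)$, so $H$ and $\Phi$ have the same zeros. Differentiation shows that the solutions of \eqref{ode} are the functions $c(x)-\lambda/r+e^{rx}(K-I(1,x))$, $K\in\mathbb R$. The condition $q(\bar x)=q(b\bar x)$ becomes
\[
\bigl(e^{r\bar x}-e^{rb\bar x}\bigr)\bigl(K-I(1,\bar x)\bigr)=c(b\bar x)-c(\bar x)+e^{rb\bar x}I(b\bar x,\bar x),
\]
which is the stated value of $K$.
\end{proof}

\begin{remark}
The proof of Theorem~3 in \cite{AHPZ} also shows that the function equal to $h$ below $\bar x$, and to $h(b^kx)$ on $[\bar x/b^{k-1},\bar x/b^k)$, solves the average Bellman equation. Theorem~\ref{avg} does not need this fact, but Steps~2--4 recover it. Take $\rho=0$ and $G_0=G$. Then $\Phi=f\tau G'$, so the threshold of Theorem~\ref{avg} is a zero of $\Phi$. Put $q\equiv g$ and $W_k(x)=h(b^kx)$, so that \eqref{key} becomes $g-f(x)W_k'(x)=F_k(b^kx)$. Although $q$ is now constant, $h$ and $F_1$ are still strictly increasing on $(0,p]$, and this is all the monotonicity that Step~4 uses.
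\end{remark}

\section{Conclusion}\label{concl}

We have reproved the optimality of the threshold AQM scheme of \cite{AHPZ} under both criteria, with the same thresholds and values. Under the average criterion, no policy beats the best single cycle. Under the discounted criterion, the threshold is the unique solution of $c(x)=\beta c(bx)+(1-\beta)G_\rho(x)$, for every $\gamma\in[0,1]$ and every reward rate satisfying Condition~\ref{uni}. There the particular form of the $\alpha$-fairness function serves only to write out the explicit formulas.

\end{document}
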